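# Sample Mean Ratios without Moment Assumptions: Finite-Sample Theory and Phase Transitions for Importance-Weighted Gradient Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reparameterized (REP) and doubly-reparameterized (DREP) gradient estimators of importance-weighted variational inference are built from ratios $\overline X_N/\overline W_N^{\,\mu}$ of sample means. Daudel and Roueff found the first-order bias and variance of such ratios for a fixed distribution, under moment conditions and a small-ball condition. We prove a finite-sample version of their theorem that applies to every distribution. The ratio is approximated, in mean and in $L^2$, by one explicit sample mean. The error is governed by the inverse effective sample size, with constants depending only on $\mu$. For a fixed distribution, this removes the small-ball condition, gives necessary and sufficient conditions for the variance asymptotics, and gives an exact equivalent of the variance of self-normalized estimators when their asymptotic variance is infinite. For factorized models in dimension $d$, with no Gaussian assumption, we obtain the mean and variance of both gradient estimators for every finite limit of $(\log N)/d$. In a Gaussian example, the signal-to-noise ratio of the IWAE DREP estimator falls to about $e^{-\mathrm{KL}}$ at $N=e^{5\mathrm{KL}}$ and only recovers at $N=e^{8\mathrm{KL}}$.

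## 1 Introduction

Variational inference (VI) replaces an intractable marginal log-likelihood by a lower bound that can be maximized with stochastic gradients. Importance weighting tightens the bound by using $N$ samples. It leads to the IWAE bound (Burda et al., 2016) and to the VR-IWAE bound (Daudel et al., 2023). These are usually optimized with the REP estimator or with the DREP estimator of Tucker et al. (2019). Since Rainforth et al. (2018), such estimators have been compared through their signal-to-noise ratio (SNR).

The most complete comparison is that of Daudel and Roueff (2024), cited below as DR. Its main tool, their Theorem 1, describes the mean and variance of a ratio of sample means as $N\to\infty$ for a fixed distribution. DR analyze separately the REP estimator when the log-weights are Gaussian and $\log N$ is negligible compared with the Kullback–Leibler divergence $\mathrm{KL}$ from the variational density to the posterior.

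Three questions remain. A limit theorem does not say how large $N$ must be for its formulas to apply, or what replaces them before that. Its hypotheses exclude simple models, such as a Student approximation of a Gaussian posterior. And the two regimes of DR leave uncovered the whole range where $\log N$ is comparable to $\mathrm{KL}$. We address these questions through three contributions.

(i) **A finite-sample theorem for all distributions.** Theorem 1 approximates the ratio by an explicit average of i.i.d. variables. It assumes only that the mean or variance under study exists.

(ii) **Sharp conditions for a fixed distribution.** Theorem 2 extends each of the four assertions of DR's Theorem 1, and turns three of them into equivalences. Theorem 3 draws the consequences for REP and DREP.

(iii) **The phase diagram of factorized models.** Theorem 4 covers both estimators, non-Gaussian log-weights, and every exponential growth rate of $N$, including the critical rates. At rate zero it confirms, for these models, DR's conjecture that both estimators revert to the case $N=1$.

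All proofs are in the appendix.

## 2 Background

Let $p_\theta(x,z)$ be a model with latent variable $z\in\mathbb R^d$, let $q_\phi(z|x)$ be a variational density, and assume that $w_{\theta,\phi}(z)=p_\theta(x,z)/q_\phi(z|x)$ is positive. For $\alpha\in[0,1)$ and $z_1,\dots,z_N$ i.i.d. from $q_\phi(\cdot|x)$, the VR-IWAE bound is
$$\frac1{1-\alpha}\,\mathbb E\log\Big(\frac1N\sum_{i=1}^N w_{\theta,\phi}(z_i)^{1-\alpha}\Big).$$
It is the IWAE bound for $\alpha=0$ and the evidence lower bound (ELBO) for $N=1$.

Its gradient estimators lead to the following problem. Let $(X_i,W_i)$ be i.i.d. copies of a pair $(X,W)$ in $\mathbb R\times(0,\infty)$, let $\mu>0$, and set
$$S_N=\sum_{i=1}^NW_i,\qquad R_N=\frac{\overline X_N}{\overline W_N^{\,\mu}},$$
where a bar denotes a sample mean. When $X$ and $W$ are integrable, we normalize $\mathbb EW=1$ and write
$$r=\mathbb EX,\qquad D=X-r-\mu r(W-1).\tag{1}$$

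DR's Theorem 1 assumes the small-ball condition
$$\mathbb P(W\le u)=O(u^\eta)\quad\text{as }u\downarrow0,\text{ for some }\eta>0.\tag{2}$$
It gives $\mathbb ER_N\to r$, and $\mathbb V(R_N)\to0$ if $\mathbb EX^2<\infty$. It also gives
$$N(\mathbb ER_N-r)\to\tfrac12\mu(\mu+1)\,r\,\mathbb V(W)-\mu\,\mathrm{Cov}(X,W)\tag{3}$$
if $\mathbb E(W^2+|X|W)<\infty$, and
$$N\,\mathbb V(R_N)\to\mathbb ED^2\tag{4}$$
if $\mathbb E(X^2+W^2)<\infty$. For $\mu=1$, the last two conditions can be relaxed to $\mathbb E(|D|W)<\infty$, with limit $-\mathbb E(DW)$, and to $\mathbb ED^2<\infty$.

## 3 Analysis of the Gradient Estimators

### 3.1 Notation and estimators

Write $z=f(\varepsilon,\phi)$, where the law of $\varepsilon$ does not depend on the parameters, and let $\psi$ be a component of $(\theta,\phi)$. In statements about VI, we take
$$W=\frac{w_{\theta,\phi}(z)^{1-\alpha}}{\mathbb E\,w_{\theta,\phi}(z)^{1-\alpha}},\qquad Y=\partial_\psi\log w_{\theta,\phi}(f(\varepsilon,\phi)),\qquad Y'=\partial_{\psi'}\log w_{\theta,\phi}(f(\varepsilon,\phi'))\big|_{\phi'=\phi}.$$
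The variable $Y'$ is used only for components of $\phi$.

**Definition 1.** With $\pi_i=W_i/S_N$, the REP and DREP estimators are
$$g_N^{\rm REP}=\sum_{i=1}^N\pi_iY_i,\qquad g_N^{\rm DREP}=\sum_{i=1}^N\big(\alpha\pi_i+(1-\alpha)\pi_i^2\big)Y_i'.$$

Under the usual differentiability conditions, both are unbiased for the derivative of the bound (Daudel et al., 2023). We write $\mathrm{SNR}[g]=|\mathbb Eg|/\sqrt{\mathbb V(g)}$, and $\|\cdot\|_p$ for the $L^p$ norm.

### 3.2 Key result on sample mean ratios

The delta method expands $R_N$ around $\mathbb EW$, which can be far from the typical value of $\overline W_N$. We use a scale adapted to $N$ instead. Let $b>0$ be the unique solution of
$$\mathbb E\Big(\frac W{b+W}\Big)=\frac1N,$$
and define
$$A=\frac W{b+W},\qquad \rho=N\,\mathbb EA^2\in[1/N,1],\qquad U=\frac{N^\mu X}{(b+W)^\mu},\qquad m=\mathbb EU,$$
$$J=N\big[(1-A)^\mu-(1-1/N)^\mu\big],\qquad Z=U+mJ.$$
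These quantities depend on $N$, but involve a single observation. We also set $\mathcal B=\{S_N<b/2\}$ and $\tau_p=\|R_N\mathbf 1_{\mathcal B}\|_p$.

**Theorem 1.** *There is a constant $C$, depending only on $\mu$, such that the following assertions hold for every law of $(X,W)$ and every $N\ge4$.*

*(i) If $R_N\in L^1$, then $U\in L^1$ and*
$$|\mathbb ER_N-\mathbb EZ|\le C\rho\,\big(\mathbb E(|U|A)+|m|\rho\big)+\tau_1.$$

*(ii) If $R_N\in L^2$, then $U\in L^2$ and*
$$\|R_N-\overline Z_N\|_2\le C\Big(\sqrt{\rho\,\mathbb V(U)/N}+|m|\rho\Big)+\tau_2.$$

*(iii) If $R_N\in L^2$ and $\mu=1$, then $Z=m+N(X-mW)/(b+W)$ and*
$$\|R_N-\overline Z_N\|_2\le C\sqrt\rho\,\sqrt{\mathbb V(\overline Z_N)}+\|(R_N-m)\mathbf 1_{\mathcal B}\|_2.$$

*(iv) We have $\mathbb P(\mathcal B)\le e^{-1/(8\rho)}$. For $p\ge1$ and $1\le n\le N/4$,*
$$\tau_p\le N^\mu\,\|X_1/S_n^\mu\|_p\;\mathbb P(S_{N-n}<b/2)^{1/p}\le N^\mu\,\|X_1/S_n^\mu\|_p\;e^{-1/(32p\rho)}.$$

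The proof is in Appendix A. Applying (i) and (iv) with $\mu=2$ and $X=W^2/N$ gives $\mathbb E\sum_i\pi_i^2=\rho+O(\rho^2)$, so $1/\rho$ is an effective sample size. Assertion (iii) then gives the standard deviation of any self-normalized estimator within a factor $1+O(\sqrt\rho)$, apart from the contribution of an exponentially rare event.

The order $\sqrt\rho$ cannot be improved. Take $\mu=1$, a non-constant $W$ with values in $[1,2]$, and an independent random sign $X$. Then $\rho\asymp\mathbb V(\overline Z_N)\asymp1/N$, while
$$\|R_N-\overline Z_N\|_2^2=N\,\mathbb E\Big(\frac1{S_N}-\frac1{b+W_1}\Big)^2\ge cN^{-3}\,\mathbb V(S_{N-1})\ge c'N^{-2}.$$

We next fix the distribution and let $N\to\infty$. Condition (2) is replaced by the following one.

**(I$_p$)** $R_n\in L^p$ for at least one $n\ge1$.

**Theorem 2.** *Assume that $\mathbb E|X|<\infty$ and $\mathbb EW=1$, and define $r$ and $D$ by (1).*

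*(i) $\mathbb ER_N\to r$ if and only if (I$_1$) holds.*

*(ii) Assume (I$_1$). If $\mathbb E(W^2+|X|W)<\infty$, then (3) holds. If $\mu=1$, then with no further assumption*
$$\mathbb ER_N-r=-\mathbb E\Big(\frac{DW}{N+W}\Big)+o\Big(\mathbb E\frac{|D|W}{N+W}\Big).$$
*In particular, for $\mu=1$, $N(\mathbb ER_N-r)\to-\mathbb E(DW)$ whenever this expectation exists in $[-\infty,\infty]$.*

*(iii) $\mathbb V(R_N)\to0$ if and only if (I$_2$) holds and $\mathbb E\big(X^2(1+W/N)^{-2\mu}\big)=o(N)$.*

*(iv) Assume (I$_2$). Then $\liminf N\mathbb V(R_N)\ge\mathbb ED^2\in[0,\infty]$. If $\mathbb ED^2<\infty$, then (4) holds if and only if*
$$r(\mu-1)=0\qquad\text{or}\qquad\lim_{t\to\infty}t^2\,\mathbb P(W>t)=0.$$

*(v) Assume (I$_2$) and $\mu=1$. Then, whether or not $\mathbb ED^2$ is finite,*
$$\mathbb V(R_N)=(1+o(1))\,N\,\mathbb E\Big[\Big(\frac{X-mW}{N+W}\Big)^2\Big].$$

The proof is in Appendix B.1.

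**Assumptions.** Condition (I$_p$) cannot be weakened, since without it the moments in question never exist. It follows from DR's hypotheses, because (2) gives $\mathbb P(S_{n-1}\le u)=O(u^{\eta(n-1)})$. For $\mu=1$ and $X=WY$, it holds with $n=1$ as soon as $Y\in L^p$.

The tail condition in (iv) is strictly weaker than $\mathbb EW^2<\infty$. No regular variation is needed in (ii) or (v). DR also allow $\mathbb EW=\infty$ in their two consistency statements, with limit zero. That case does not occur in VI and is left out of Theorem 2.

**Related work and broader impact.** Table 1 compares Theorem 2 with DR. For $\mu=1$, Deligiannidis et al. (2026) prove (3) under a negative moment condition. They also bound moments of the error from above, including for weights with infinite variance. Other finite-sample bounds are due to Agapiou et al. (2017), Chatterjee and Diaconis (2018), and Block and Shetty (2026). These results bound the error or locate the required sample size, whereas Theorem 1 identifies the leading term. Derumigny et al. (2019) allow the law to depend on $N$ and study convergence in distribution under a Lyapunov condition.

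Our proof combines Lindeberg's replacement method with the projection arguments of Hájek (1968) and Efron and Stein (1981). The function $W/(b+W)$ is also the acceptance probability in variational rejection sampling (Grover et al., 2018).

*Table 1. Conditions for a fixed law with $\mathbb E|X|<\infty$ and $\mathbb EW=1$.*

| Conclusion | DR, Theorem 1 | Theorem 2 |
|---|---|---|
| $\mathbb ER_N\to r$ | (2) | necessary and sufficient condition |
| First-order bias | (2) and moments | (2) removed; moments also removed if $\mu=1$ |
| $\mathbb V(R_N)\to0$ | (2) and $\mathbb EX^2<\infty$ | necessary and sufficient condition |
| $N\mathbb V(R_N)\to\mathbb ED^2$ | (2) and second moments | necessary and sufficient condition |
| Variance if $\mu=1$, $\mathbb ED^2=\infty$ | not covered | exact equivalent |

### 3.3 Asymptotics of the gradient estimators for a fixed model

We make one assumption on the estimator under study.

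**(A)** For at least one sample size, its first summand in Definition 1 is square integrable.

This holds whenever the corresponding ELBO gradient estimator has finite variance.

**Theorem 3.** *Assume (A), and let $N\to\infty$ with the model fixed.*

*(i) If $\mathbb E(W|Y|)<\infty$, then $\mathbb Eg_N^{\rm REP}\to\mathbb E(WY)$ and*
$$N\,\mathbb V(g_N^{\rm REP})\to\mathbb E\big[W^2(Y-\mathbb E(WY))^2\big]\in[0,\infty].$$

*(ii) If $\alpha\in(0,1)$ and $\mathbb E[W^2(1+Y'^2)]<\infty$, then $\mathbb Eg_N^{\rm DREP}\to\alpha\,\mathbb E(WY')$ and*
$$N\,\mathbb V(g_N^{\rm DREP})\to\alpha^2\,\mathbb E\big[W^2(Y'-\mathbb E(WY'))^2\big].$$

*(iii) If $\alpha=0$ and $\mathbb E[W^2(1+|Y'|)]<\infty$, then $N\,\mathbb Eg_N^{\rm DREP}\to\mathbb E(W^2Y')$ and*
$$N^3\,\mathbb V(g_N^{\rm DREP})\to\mathbb V\big(W^2Y'-2W\,\mathbb E(W^2Y')\big)\in[0,\infty].$$

The proof is in Appendix B.2. The next term in the mean of REP is given by Theorem 2(ii) with $X=WY$.

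DR's Theorem 4 assumes $\mathbb E(W^4Y'^2)<\infty$ for every $\alpha$. By (ii), this is not needed when $\alpha>0$. In the setting of (iii), with $\mathbb E(W^2Y')\ne0$, it is necessary for the SNR to grow like $\sqrt N$.

**Example 1.** Let the posterior be a univariate Gaussian, and let $q_\phi$ be a Student density with location $\phi$ and $\nu>2$ degrees of freedom. Then $\mathbb P(W\le u)\asymp(\log(1/u))^{-\nu/2}$, so (2) fails for every $\eta$. However, $W$ is bounded and $Y,Y'\in L^2$, so Theorem 3 applies.

### 3.4 Gradient estimators when the variational approximation deteriorates

We now let the model grow with $N$. The next assumption describes a model with $d$ identical factors and a parameter $\psi$ that acts on the first one.

**(B)** There is a random vector $\zeta=(\xi,Y,Y')$, whose law does not depend on $d$, with i.i.d. copies $\zeta^{(1)},\dots,\zeta^{(d)}$ such that $W=\exp(\xi^{(1)}+\dots+\xi^{(d)})$ and the two derivatives are those in $\zeta^{(1)}$. The variables $Y,Y'$ have moments of all orders. The variable $\xi$ is integrable and has no atoms. Finally, $\Lambda(s)=\log\mathbb Ee^{s\xi}$ is finite for all $s\ge0$, and $\Lambda(1)=0$.

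Under (B), $\mathrm{KL}$ is proportional to $d$. DR's Gaussian and linear Gaussian examples both satisfy (B) when their perturbation $\epsilon$ is fixed. The second one has non-Gaussian log-weights.

For a function $T$ of $\zeta$, let $\mathbb E_sT=\mathbb E(e^{s\xi-\Lambda(s)}T)$, and let $\mathbb V_s$ be the corresponding variance. Suppose that
$$N,d\to\infty,\qquad\frac{\log N}d\to\kappa\in[0,\infty).\tag{5}$$
If $\kappa\le\Lambda'(1)$, let $\beta\in[0,1]$ be the unique solution of $\beta\Lambda'(\beta)-\Lambda(\beta)=\kappa$. Otherwise, let $\beta=\max\{s\in[1,4]:\Lambda'(s)\le\kappa\}$. Set
$$c_3=(1-\beta/2)_+,\qquad c_4=c_3\,(1-\beta/3)_+,\qquad\rho_k=N\,\mathbb EA^k.$$

**Theorem 4.** *Assume (B) and (5).*

*(i) If $\kappa<\Lambda'(1)$, then*
$$\mathbb Eg_N^{\rm REP}\to\mathbb E_\beta Y,\qquad\mathbb V(g_N^{\rm REP})\to(1-\beta)\mathbb V_\beta(Y),\qquad\mathbb Eg_N^{\rm DREP}\to\big(1-(1-\alpha)\beta\big)\mathbb E_\beta Y',$$
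$$\mathbb V(g_N^{\rm DREP})\to(1-\beta)\Big\{\big[\alpha^2+2\alpha(1-\alpha)c_3+(1-\alpha)^2c_4\big]\mathbb V_\beta(Y')+\frac{(1-\alpha)^2\beta}3(\mathbb E_\beta Y')^2\Big\}.$$

*(ii) If $\kappa\ge\Lambda'(1)$, then $\rho_2\to0$ and*
$$\mathbb Eg_N^{\rm REP}\to\mathbb E_1Y,\qquad\frac{\mathbb V(g_N^{\rm REP})}{\rho_2}\to\mathbb E_{\beta\wedge2}\big[(Y-\mathbb E_1Y)^2\big].$$
*For $\alpha\in(0,1)$, with $\widetilde Y=Y'-\mathbb E_1Y'$, we have $\mathbb Eg_N^{\rm DREP}\to\alpha\,\mathbb E_1Y'$ and*
$$\frac{\mathbb V(g_N^{\rm DREP})}{\rho_2}\to\mathbb E_{\beta\wedge2}\big[\alpha^2\widetilde Y^2+2\alpha(1-\alpha)c_3\widetilde YY'+(1-\alpha)^2c_4Y'^2\big].$$
*For $\alpha=0$,*
$$\frac{\mathbb Eg_N^{\rm DREP}}{\rho_2}\to\mathbb E_{\beta\wedge2}Y',\qquad\frac{\mathbb V(g_N^{\rm DREP})}{\rho_4}\to\mathbb E_{\beta}(Y'^2).$$

*(iii) If $\kappa\ge\Lambda'(1)$ and $k\in\{2,3,4\}$, then*
$$\frac{\log\rho_k}d\to\mathcal E(\beta\wedge k),\qquad\text{where }\ \mathcal E(s)=\Lambda(s)-(s-1)\kappa.$$
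*The ratio $\rho_k/(N^{1-k}\mathbb EW^k)$ tends to $1$ if $\kappa>\Lambda'(k)$. It tends to $0$ exponentially fast in $d$ if $\kappa<\Lambda'(k)$.*

The proof is in Appendix C.

**Interpreting Theorem 4.** If $\log N=o(\mathrm{KL})$, then $\beta=0$, and the four limits in (i) are the means and variances of the estimators with $N=1$. This is the behavior that DR prove for REP with Gaussian log-weights and conjecture more generally.

At the other end, (iii) locates the range of validity of the fixed-model variance formulas, when these are nonzero. For REP, and for DREP with $\alpha>0$, the threshold is $\kappa=\Lambda'(2)$. For DREP with $\alpha=0$, it is $\kappa=\Lambda'(4)$. Below the threshold, the formulas overestimate the variance by an exponentially large factor.

**Example 2.** As in DR's Example 1, take the posterior $\mathcal N(\theta,I_d)$ and $q_\phi=\mathcal N(\phi,I_d)$, with every coordinate of $\theta-\phi$ equal to a fixed $\epsilon>0$. Let $\alpha=0$ and $\psi=\phi_1$. Then
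$$\xi=\epsilon\varepsilon_1-\epsilon^2/2,\qquad Y=\epsilon-\varepsilon_1,\qquad Y'=\epsilon,\qquad\Lambda(s)=\epsilon^2s(s-1)/2,\qquad\mathrm{KL}=d\epsilon^2/2.$$
Gaussian integration by parts shows that both estimators have mean $\epsilon\,\mathbb E\sum_i\pi_i^2$. Let $\log N\sim c\,\mathrm{KL}$. For $0<c<1$, we have $\beta=\sqrt c$ and
$$\mathrm{SNR}[g_N^{\rm REP}]\to\epsilon\sqrt{1-\sqrt c},\qquad\mathrm{SNR}[g_N^{\rm DREP}]\to\sqrt{3(c^{-1/2}-1)}.$$
For $c\ge1$, we have $\beta=\min\{(c+1)/2,4\}$ and $d\,\mathcal E(s)=(s-1)(s-c)\,\mathrm{KL}$. The two SNRs are of order $\sqrt{\rho_2}$ and $\rho_2/\sqrt{\rho_4}$. Hence $(\log\mathrm{SNR})/\mathrm{KL}$ has the following limits.

| | $1\le c\le3$ | $3\le c\le7$ | $c\ge7$ |
|---|---|---|---|
| REP | $-(c-1)^2/8$ | $1-c/2$ | $1-c/2$ |
| DREP | $-(c-1)^2/8$ | $(c-5)^2/8-1$ | $c/2-4$ |

**Related work and broader impact.** The recent SNR analyses of Daudel et al. (2026), for score-function estimators, and Andrade (2026), for factorized models, let $N\to\infty$ with the model fixed.

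Under (B), $S_N$ is the partition function of a random energy model (Derrida, 1981). The transition at $\kappa=\Lambda'(1)$ and the limit laws of such sums are known; see Bovier et al. (2002), Ben Arous et al. (2005), and Cranston and Molchanov (2005). The constants in (i) are Poisson–Dirichlet moments (Derrida and Toulouse, 1985), and the tilt $\mathbb E_\beta$ reflects a known invariance of these weights (Bolthausen and Sznitman, 1998). We derive them from identities of the type introduced by Ghirlanda and Guerra (1998), and from a conditioning argument in the spirit of Csiszár (1984). Part (ii) concerns moments that can be dominated by rare samples, so it does not follow from limit laws. This is where Theorem 1 is needed.

**Beyond assumption (B).** The Gaussian fields in DR's Theorem 5 need not factorize, so neither that result nor Theorem 4 contains the other. Theorem 1 needs no product structure. When $\rho$ and the terms $\tau_p$ are small, it reduces the analysis of any model to expectations over one sample.

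### 3.5 Discussion

For a fixed model, the SNR of the IWAE DREP estimator exceeds that of REP by a factor of order $N$. Theorem 4 shows how late this advantage appears in high dimension. If $Y'$ is not zero and $0<\kappa<\Lambda'(2)$, DREP reduces the variance by at most a constant factor. In Example 2, its SNR exponent decreases over the whole range $1<c<5$.

The picture is more favorable when the limiting gradient $\mathbb E_1Y$ is nonzero, as is typical for $\alpha>0$. The SNR of REP then diverges as soon as $\kappa\ge\Lambda'(1)$. The fixed-model formula would suggest the larger threshold $\Lambda(2)$.

## 4 Conclusion

At the scale $b$, a ratio of sample means is close to an ordinary sample mean, uniformly over distributions. This gives sharp conditions for the classical variance asymptotics, and it connects the two regimes studied by DR. Natural next steps are an extension of Theorem 4 to dependent coordinates, and a necessary and sufficient condition for (3) when $\mu\neq1$.

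## Appendix A. Proof of Theorem 1

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $\mu$. Put
$$a(y)=\frac y{1+y},\qquad w_i=W_i/b,\qquad s_n=w_1+\dots+w_n,$$
so that $A_i=a(w_i)$. For a smooth function $f$ on $[0,\infty)$ or $[0,\infty)^2$, let $|f|_k$ be the largest supremum norm of $f$ and its derivatives of order at most $k$. Using Taylor's formula for increments below $1$ and boundedness for increments above $1$, we get
$$|f(w)-f(0)|\le C|f|_1\,a(w),\tag{6}$$
$$|f(w,w')-f(w,0)-f(0,w')+f(0,0)|\le C|f|_2\,a(w)a(w'),\tag{7}$$
$$|f(t+w)-f(t)-f'(t)a(w)|\le C|f|_2\,a(w)^2.\tag{8}$$
Also, $(1-y)^\mu=1-\mu y+O(y^2)$ on $[0,1]$. Since $\mathbb EA=1/N\le\rho$, it follows that
$$|\mathbb EJ|\le C\rho,\qquad\|\overline J_N\|_2\le C\sqrt\rho.\tag{9}$$

### A.1 Preliminary lemmas

**Lemma 1.** *For $p\ge1$, $R_n\in L^p$ if and only if $X_1/S_n^\mu\in L^p$. In that case, $R_N\in L^p$ for all $N\ge n$, and $X/(t+W)^\mu\in L^p$ for all $t>0$.*

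*Proof.* Suppose that a sum $\Sigma$ of $n$ i.i.d. variables $X_i$ is in $L^p$. Then $X_1\in L^p$ by Fubini's theorem. By Jensen's inequality, both $\|X_1+(n-1)\mathbb EX_1\|_p$ and $n|\mathbb EX_1|$ are at most $\|\Sigma\|_p$. Thus $\|X_1\|_p\le2\|\Sigma\|_p$.

Let $M=\max_{i\le n}W_i$. Conditionally on $M\le u$, the $X_i$ are still i.i.d., so
$$\mathbb E(|X_1|^p\mathbf 1_{M\le u})\le2^p\,\mathbb E(|\Sigma|^p\mathbf 1_{M\le u}).$$
Integrating against $p\mu u^{-p\mu-1}du$ gives $\|X_1/M^\mu\|_p\le2\|\Sigma/M^\mu\|_p$. As $M\le S_n\le nM$, this proves the forward implication. The converse, and the claim for $N\ge n$, follow from Minkowski's inequality and $S_N\ge S_n$. For the last claim, restrict to an event $\{W_2+\dots+W_n\le t_0\}$ of positive probability. ∎

**Lemma 2.** *For $n\in\{N-2,N-1,N\}$,*
$$|\mathbb Ef(s_n)-f(1)|\le C|f|_2\,\rho.\tag{10}$$
*Moreover,*
$$\mathbb Ef(s_{N-1})=f(1-1/N)+N\big[\mathbb Ef(1+w_1)-f(1+1/N)\big]+O(|f|_4\,\rho^2).\tag{11}$$

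*Proof.* Let $\mathcal Lf(t)=\mathbb Ef(t+w_1)-f(t+1/N)$. By (8), $\mathbb EA=1/N$ and $N^{-2}\le\rho/N$, we have $|\mathcal Lf|_k\le C|f|_{k+2}\,\rho/N$. Replacing the $w_i$ by $1/N$ one at a time gives
$$\mathbb Ef(s_n)-f(n/N)=\sum_{i=0}^{n-1}\mathbb E\,\mathcal Lf\Big(s_i+\frac{n-1-i}N\Big).$$
Hence $|\mathbb Ef(s_n)-f(n/N)|\le C|f|_2\,\rho$ for all $n\le N$. This implies (10), since $1/N\le\rho$.

Now apply this last bound to translates of $\mathcal Lf$. Each term of the sum equals $\mathcal Lf((n-1)/N)+O(|f|_4\rho^2/N)$. For $n=N-1$, we also have
$$(N-1)\mathcal Lf(1-2/N)=N\mathcal Lf(1)+O(|f|_3\,\rho/N),$$
and (11) follows. ∎

### A.2 The lower tail: proof of (iv)

For $y\ge0$, we have $e^{-y}\le1-y+y^2/2$. So for $n\le N$ and $t,\lambda>0$,
$$\mathbb P\Big(\sum_{i\le n}A_i\le\frac nN-t\Big)\le e^{-\lambda t+\lambda^2\rho/2}.$$
The choice $\lambda=t/\rho$ gives the bound $e^{-t^2/(2\rho)}$. Since $A_i\le w_i$, we obtain $\mathbb P(\mathcal B)\le e^{-1/(8\rho)}$, and $\mathbb P(S_{N-n}<b/2)\le e^{-1/(32\rho)}$ for $n\le N/4$. Finally, $R_N=N^{\mu-1}\sum_iX_i/S_N^\mu$, so
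$$\tau_p\le N^\mu\,\big\|X_1S_n^{-\mu}\,\mathbf 1\{W_{n+1}+\dots+W_N<b/2\}\big\|_p.$$
Independence completes the proof. ∎

### A.3 Proof of (i)–(iii)

The integrability of $U$ follows from Lemma 1. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Define
$$F(s)=\chi(s)s^{-\mu},\qquad H(w,t)=(1+w)^\mu F(w+t),\qquad H_i=H(w_i,s_N-w_i).$$
Since $|F^{(k)}(s)|\le C(1+s)^{-\mu-k}$ for $k\le4$, we have $|F|_4+|H|_4\le C$. Also, $H(w,1)=1$ for every $w$. Set
$$\widehat R_N=\chi(s_N)R_N=\frac1N\sum_{i=1}^NU_iH_i.$$
Then $\|R_N-\widehat R_N\|_p\le\tau_p$. It suffices to prove (i) and (ii) for $\widehat R_N$, without the terms $\tau_p$. **These bounds for $\widehat R_N$ will only use $U\in L^p$.**

Let $\overline H(w)=\mathbb EH(w,s_{N-1})$. Apply (10) to $H(w,\cdot)$ and to $\partial_wH(w,\cdot)$, and then use (6). This gives
$$\overline H(w)=1+O(\rho),\qquad\overline H(w)-\overline H(0)=O(\rho\,a(w)).\tag{12}$$
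The same argument applies to $w\mapsto\mathbb EF(w+s_n)-F(w+1)$. Since $F(w+1)=(1-a(w))^\mu$, it gives, for $n\in\{N-2,N-1\}$,
$$\mathbb E[F(w+s_n)-F(s_n)]=(1-a(w))^\mu-1+O(\rho\,a(w)).\tag{13}$$

**Proof of (i).** By (12),
$$\mathbb E\widehat R_N=\mathbb E(U_1\overline H(w_1))=m\overline H(0)+O(\rho\,\mathbb E(|U|A)).$$
Applying (11) to $F$ gives
$$\overline H(0)=\mathbb EJ+(1-1/N)^{-\mu}+N\big[(1-1/N)^\mu-(1+1/N)^{-\mu}\big]+O(\rho^2).$$
The second term is $1+\mu/N+O(N^{-2})$, and the third is $-\mu/N+O(N^{-2})$. Hence $m\overline H(0)=\mathbb EZ+O(|m|\rho^2)$.

**Proof of (ii).** With $\widetilde U_i=U_i-m$, write
$$\widehat R_N-\overline Z_N=\underbrace{\frac1N\sum_i\widetilde U_i(H_i-1)}_{E_1}+m\underbrace{\frac1N\sum_i\big(H_i-F(s_N)\big)}_{E_2}+m\underbrace{\big(F(s_N)-1-\overline J_N\big)}_{E_3}.$$

*The term $E_1$.* Applying (10) to $(H(w,\cdot)-1)^2$ gives $\mathbb E[\widetilde U_1^2(H_1-1)^2]\le C\rho\,\mathbb V(U)$. The function
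$$\Gamma(w,w')=\mathbb E\big[(H(w,w'+s_{N-2})-1)(H(w',w+s_{N-2})-1)\big]$$
satisfies $|\Gamma|_2\le C$. The variables $\widetilde U_1,\widetilde U_2$ are independent and centered. We may therefore replace $\Gamma$ by its mixed difference in $\mathbb E[\widetilde U_1\widetilde U_2\Gamma(w_1,w_2)]$. By (7) and the Cauchy–Schwarz inequality,
$$\big|\mathbb E[\widetilde U_1\widetilde U_2(H_1-1)(H_2-1)]\big|\le C\big(\mathbb E(|\widetilde U|A)\big)^2\le C\,\mathbb V(U)\rho/N.$$
Summing the diagonal and off-diagonal terms gives $\mathbb EE_1^2\le C\rho\,\mathbb V(U)/N$.

*The term $E_2$.* We have $0\le H_i-F(s_N)=(1-(1-A_i)^\mu)H_i\le CA_i$, and $\|\sum_iA_i\|_2^2\le1+\rho$. So $\|E_2\|_2\le C/N\le C\rho$.

*The term $E_3$.* Consider the Hoeffding decomposition of $E_3$ as a function of $w_1,\dots,w_N$. Its constant term is $O(\rho)$, by (9) and (10). By (13), $\mathbb E(E_3\mid w_1)$ equals a constant plus $O(\rho A_1)$. The first-order components thus have total squared norm $O(\rho^3)$.

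The components of higher order are those of $F(s_N)$. The components that involve both indices $1$ and $2$ are unchanged if $F(s_N)$ is replaced by
$$F(s_N)-F(s_N-w_1)-F(s_N-w_2)+F(s_N-w_1-w_2).$$
By (7), this variable is $O(A_1A_2)$. So these components have total squared norm $O(\rho^2/N^2)$. Summing over pairs of indices gives $\|E_3\|_2\le C\rho$, and (ii) follows.

**Proof of (iii).** For $\mu=1$, we have $J=1-NA$, which gives the formula for $Z$. Replacing $X$ by $X-mW$ replaces $R_N$, $U$ and $m$ by $R_N-m$, $Z-m$ and $0$. It remains to apply (ii). ∎

## Appendix B. Proofs for a Fixed Distribution

### B.1 Proof of Theorem 2

Constants may now depend on the law. Since $A=W(1-A)/b$, we have $b/N=1-\mathbb E(WA)\le1$. The equation $\mathbb EA=1/N$ forces $b\to\infty$, so $A\to0$ pointwise and $b/N\to1$. Therefore
$$NA\to W,\qquad NA\le CW,\qquad U\to X,\qquad|U|\le C|X|,$$
and $(b+W)/(N+W)\to1$ uniformly in $W$. Dominated convergence gives $m\to r$, $\rho\to0$ and $\mathbb E(|U|A)\to0$.

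For fixed $n$, Chernoff's bound shows that $\mathbb P(S_{N-n}<N/2)$ decays exponentially in $N$. So does $\mathbb P(\mathcal B)$. Under (I$_p$), so does $\tau_p$, by Lemma 1 and Theorem 1(iv). The necessity of (I$_1$) in (i) and of (I$_2$) in (iii) is immediate.

**Proof of (i).** This follows from Theorem 1(i) and (9).

**Proof of (ii).** Under the moment condition, $\rho$ and $\mathbb E(|U|A)$ are $O(1/N)$. Hence $\mathbb ER_N=m(1+\mathbb EJ)+O(N^{-2})$. We have $m=(1-\mathbb E(WA))^{-\mu}\,\mathbb E(X(1-A)^\mu)$. Dominated convergence then gives
$$N(m-r)\to\mu r\,\mathbb EW^2-\mu\,\mathbb E(XW),\qquad N\,\mathbb EJ\to\tfrac12\mu(\mu-1)\mathbb V(W),$$
and (3) follows.

For $\mu=1$, we have $R_N-r=\overline D_N/\overline W_N$. We may assume that $D$ is not almost surely zero, so that $\mathbb E(|D|A)\ge c/N$. Theorem 1(i), applied to $(D,W)$, gives
$$\mathbb ER_N-r=-(N/b)\,\mathbb E(DA)+o(\mathbb E(|D|A)).$$
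This is the stated expansion. The last claim follows by monotone convergence, applied to the positive and negative parts of $D$.

**Proof of (iii).** Let $\sigma_N^2=\mathbb V(U)/N$. Under (I$_2$), Theorem 1(ii) and (9) give $\sqrt{\mathbb V(R_N)}=(1+o(1))\sigma_N+o(1)$. Moreover,
$$\mathbb V(U)=(1+o(1))\,\mathbb E\big(X^2(1+W/N)^{-2\mu}\big)-m^2.$$

**Proof of (iv).** Since $\tau_2$ is exponentially small, we may replace $R_N$ by $\widehat R_N$.

*Step 1: the lower bound.* Let $\Pi_{N,i}=N\,\mathbb E(\widehat R_N\mid X_i,W_i)$. By orthogonality of the projections on single observations,
$$N\mathbb V(\widehat R_N)\ge\mathbb V(\Pi_{N,1})=\tfrac12\mathbb E(\Pi_{N,1}-\Pi_{N,2})^2.\tag{14}$$
With $K(w,w')=\mathbb EH(w',w+s_{N-2})$, we have
$$\Pi_{N,1}=U_1\overline H(w_1)+(N-1)\,\mathbb E\big(U_2K(w_1,w_2)\mid w_1\big).$$
By (7) and (13), for each $w\ge0$,
$$\mathbb E\big[U_2\big(K(w,w_2)-K(0,w_2)\big)\big]=m\big[(1-a(w))^\mu-1\big]+O\big(a(w)\,[\mathbb E(|U|A)+|m|\rho]\big).$$
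Together with (12), this shows that $\Pi_{N,1}$, minus a deterministic constant, converges pointwise to $X_1-\mu rW_1$. Thus
$$\Pi_{N,1}-\Pi_{N,2}\to D_1-D_2\quad\text{a.s.}\tag{15}$$
Only the integrability of $X$ and $W$ was used for (15). Fatou's lemma in (14) gives the lower bound.

*Step 2: reduction to the denominator.* Assume from now on that $\mathbb ED^2<\infty$. Write
$$\widehat R_N=\chi(s_N)\frac{\overline D_N}{\overline W_N^{\,\mu}}+rG_N,\qquad G_N=\chi(s_N)\gamma(\overline W_N),\qquad\gamma(y)=\frac{1+\mu(y-1)}{y^\mu}.$$
Let $U^D$ and $m^D$ be the quantities $U$ and $m$ for the pair $(D,W)$. Then $U^D\to D$ in $L^2$. Since $\mathbb ED=0$, we also have $|m^D|\le C\,\mathbb E(|D|A)\le C\sqrt{\rho/N}$. The $L^2$ bound of Appendix A.3 for this pair, with (9), gives
$$\|\widehat R_N-\overline D_N-rG_N\|_2=o(N^{-1/2}).\tag{16}$$
This proves (4) if $r=0$. It also proves (4) if $\mu=1$, because then $|G_N-1|\le\mathbf 1_{\mathcal B}$.

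Assume now that $r(\mu-1)\ne0$. Note that $\gamma'(y)=\mu(1-\mu)(y-1)y^{-\mu-1}$. We have $G_N=\gamma(\overline W_N)$ when $\overline W_N\ge1/2$. Otherwise $G_N$ is bounded, uniformly in large $N$.

*Step 3: sufficiency.* Fix $p\in(1,2)$ with $p\ge2-2\mu$. For large $N$,
$$(G_N-1)^2\le C\min\big(|\overline W_N-1|^4,\,|\overline W_N-1|^p\big).$$
Split $\overline W_N-1=\Delta_1+\Delta_2$ into the centered sample means of $W\mathbf 1_{W\le N}$ and $W\mathbf 1_{W>N}$. The minimum above is at most $16(\Delta_1^4+|\Delta_2|^p)$. If $t^2\mathbb P(W>t)\to0$, integrating the tail gives
$$\mathbb E(W^4\mathbf 1_{W\le N})=o(N^2),\qquad\mathbb E(W^2\mathbf 1_{W\le N})=O(\log N),\qquad\mathbb E(W^p\mathbf 1_{W>N})=o(N^{p-2}).$$
The first two estimates give $\mathbb E\Delta_1^4=o(1/N)$. The third gives $\mathbb E|\Delta_2|^p=o(1/N)$, by the inequality $\mathbb E|\sum_i\eta_i|^p\le2\sum_i\mathbb E|\eta_i|^p$ for independent centered variables and $1\le p\le2$ (von Bahr and Esseen, 1965). So $N\mathbb V(G_N)\to0$, and (16) yields (4).

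*Step 4: necessity.* Suppose that (4) holds. By (16), $N\mathbb V(G_N)$ is bounded. Now $G_N$ is the variable $\widehat R_N$ for the numerator $1+\mu(W-1)$, whose variable $D$ is zero. Let $\Pi^G_{N,i}$ denote its projections. By (14) and (15), $\Pi^G_{N,1}-\Pi^G_{N,2}$ is bounded in $L^2$ and tends to zero almost surely. It therefore tends to zero weakly in $L^2$, and
$$N\,\mathrm{Cov}(\overline D_N,G_N)=\tfrac12\mathbb E\big[(D_1-D_2)(\Pi^G_{N,1}-\Pi^G_{N,2})\big]\to0.$$
With (4) and (16), this gives $N\mathbb V(G_N)\to0$.

We have $G_N\to1$ in probability, and $|G_N-1|\ge|\gamma(2)-1|>0$ on $\{\overline W_N\ge2\}$. For large $N$, it follows that
$$\mathbb V(G_N)\ge c\,\mathbb P(\overline W_N\ge2)\ge c\,\mathbb P\big(\max_iW_i>2N\big)\ge\tfrac c2N\,\mathbb P(W>2N).$$
The last step uses $N\mathbb P(W>2N)\le1/2$. Hence $N^2\mathbb P(W>2N)\to0$, which is equivalent to the tail condition.

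**Proof of (v).** If $D=0$ almost surely, both sides vanish. Otherwise, $\liminf N\mathbb V(\overline Z_N)>0$ by Fatou's lemma. The last term in Theorem 1(iii) is then negligible, so $\mathbb V(R_N)\sim\mathbb V(\overline Z_N)=N\,\mathbb E[(X-mW)^2/(b+W)^2]$. We may replace $b+W$ by $N+W$. ∎

### B.2 Proof of Theorem 3

In each application below, (A) and Lemma 1 give (I$_2$).

For (i), apply Theorem 2(i) and (iv) with $\mu=1$ and $X=WY$.

Next, let $R_N$ be the ratio with $\mu=2$ and $X=W^2Y'$, so that $\sum_i\pi_i^2Y_i'=R_N/N$. Assertion (iii) follows from Theorem 2(i) and (iv), because $\mathbb EW^2<\infty$ implies the tail condition.

For (ii), the sum $\sum_i\pi_iY_i'$ is treated as in (i). The other sum, $R_N/N$, has mean $O(1/N)$. Since $U=N^2A^2Y'$, the proof of Theorem 2(iii) gives
$$N\,\mathbb V(R_N/N)\le CN^{-2}\,\mathbb EU^2+o(1)\le C\,\mathbb E(W^2Y'^2A^2)+o(1).$$
This tends to zero by dominated convergence. ∎

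## Appendix C. Proof of Theorem 4

### C.1 Preliminary results

The function $\Lambda$ is strictly convex, and $I(s)=s\Lambda'(s)-\Lambda(s)$ is strictly increasing, with $I(0)=0$ and $I(1)=\Lambda'(1)$. Under the probability with density $W^se^{-d\Lambda(s)}$, the $\zeta^{(l)}$ are i.i.d. with the law defined by $\mathbb E_s$. The law of large numbers under this probability gives Cramér's lower bound: for $s\ge0$, $\delta>0$ and large $d$,
$$\mathbb P\big(|d^{-1}\log W-\Lambda'(s)|\le\delta\big)\ge\tfrac12e^{-d(I(s)+s\delta)}.\tag{17}$$
For $|u|\le1$, let $\bar u=d^{-1}\sum_lu(\zeta^{(l)})$. Hoeffding's inequality under the same probability gives
$$\mathbb E\big(W^s\,\mathbf 1\{|\bar u-\mathbb E_su|>\eta\}\big)\le2e^{d\Lambda(s)-d\eta^2/2}.\tag{18}$$

Write $W=VL$ with $V=e^{\xi^{(1)}}$, so that $L$ is independent of $\zeta^{(1)}$. For $v,y>0$,
$$(1\wedge v)\,a(y)\le a(vy)\le(1\vee v)\,a(y).\tag{19}$$
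Let $S'=S_N-W_1$, so that $\pi_1=a(V_1L_1/S')$. Since $N\mathbb E\pi_1=1$, (19) gives $N\,\mathbb Ea(L_1/S')\le1/\mathbb E(1\wedge V)$. For a function $T$ of $\zeta$, let $T_i$ be its value at the first coordinate of sample $i$. Jensen's inequality and (19) then give, for $p\ge1$,
$$\mathbb E\Big(\sum_i\pi_i|T_i|\Big)^p\le N\,\mathbb E(\pi_1|T_1|^p)\le C\,\mathbb E\big((1\vee V)|T|^p\big),\tag{20}$$
uniformly in $N$ and $d$.

**Lemma 3.** *Let $k\ge1$ and $d^{-1}\log b_d\to\lambda\in\mathbb R$. Let $s$ minimize $\Lambda(s)-s\lambda$ on $[0,k]$. Then $d^{-1}\log\mathbb E[a(W/b_d)^k]\to\Lambda(s)-s\lambda$.*

*Proof.* The upper bound follows from $a(y)^k\le y^s$. By (17) and $a(y)\ge(1\wedge y)/2$, the lower limit is at least $-I(s)-k(\lambda-\Lambda'(s))_+$. At the minimizer, whether interior or at an endpoint, $k(\lambda-\Lambda'(s))_+=s(\lambda-\Lambda'(s))$. ∎

**Lemma 4.** *Let $s\in[0,4]$. Let $\Psi_d$ be holomorphic on $\{\mathrm{Re}\,v>0\}$ and real on $(0,\infty)$, with $|\Psi_d(v)|\le C(1\vee|v|)^4$. Suppose that*
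$$\sup_{|u|\le1}\big|\mathbb E[\Psi_d(V)(u(\zeta^{(1)})-\mathbb E_su)]\big|\to0.\tag{21}$$
*Then, for every square integrable function $T$ of $\zeta^{(1)}$,*
$$\mathbb E(\Psi_d(V)T)-\mathbb E_s(T)\,\mathbb E\Psi_d(V)\to0,\qquad\mathbb E(V\Psi_d'(V))-s\,\mathbb E\Psi_d(V)\to0.$$

*Proof.* Let $f_d(v)=\Psi_d(v)-v^se^{-\Lambda(s)}\mathbb E\Psi_d(V)$. Condition (21) says that $\mathbb E|f_d(V)|\to0$. By Montel's theorem, every subsequence of $(f_d)$ has a locally uniformly convergent subsequence. Its limit $f$ satisfies $f(V)=0$ almost surely, by Fatou's lemma. Since $V$ has no atoms, $f$ has uncountably many zeros, so $f=0$.

Hence $f_d$ and $f_d'$ tend to zero pointwise. Cauchy's estimate on the disc of radius $v/2$ around $v$ gives $|f_d(v)|+|vf_d'(v)|\le C(1\vee v)^4$ for $v>0$. By dominated convergence, $\mathbb E(f_d(V)T)\to0$ and $\mathbb E(Vf_d'(V))\to0$. These are the two claims. ∎

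To check the growth condition, we will use that $|vy+t|\ge(|v|y+t)/\sqrt2$ for $y,t>0$ and $\mathrm{Re}\,v>0$.

### C.2 Proof of (i)

*Step 1: the law of the weighted samples.* Let $\lambda=\Lambda'(\beta)$. We claim that, for every $\delta>0$,
$$\mathbb P\big(S_N<e^{d(\lambda-\delta)}\big)\to0.$$
For $\beta=0$, this is the law of large numbers for $\log W_1$. For $\beta>0$, choose $s\in(0,\beta)$ with $\Lambda'(s)>\lambda-\delta$. Since $I(s)<\kappa$, (17) gives $N\mathbb P(W\ge e^{d(\lambda-\delta)})\to\infty$, which proves the claim.

Outside this event, $\pi_i\le\pi_i^\beta\le W_i^\beta e^{-\beta d(\lambda-\delta)}$. Also, $Ne^{d(\Lambda(\beta)-\beta\lambda)}=e^{o(d)}$. Hence (18) gives
$$\mathbb E\sum_i\pi_i\mathbf 1\{|\bar u_i-\mathbb E_\beta u|>\eta\}\le o(1)+2e^{d(\beta\delta-\eta^2/2+o(1))}.$$
For $\delta<\eta^2/4$, this tends to zero uniformly over $|u|\le1$.

Let $\Phi_i$ be functions of $(W_1,\dots,W_N)$ with $|\Phi_i|\le\pi_i$. Swapping two coordinates in all samples preserves the joint law and every $W_i$. Therefore
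$$\mathbb E\sum_i\Phi_i\,\big(u(\zeta_i^{(1)})-\mathbb E_\beta u\big)=\mathbb E\sum_i\Phi_i\,(\bar u_i-\mathbb E_\beta u)\to0,\tag{22}$$
uniformly over $|u|\le1$.

The same argument applies to pairs $i\ne j$. We tilt by $W_i^\beta W_j^\beta$ and apply Hoeffding's inequality to $d^{-1}\sum_lu(\zeta_i^{(l)})u(\zeta_j^{(l)})$. The exponent becomes $2\beta\delta-\eta^2/2$, which is still negative. Thus, for functions of the weights with $|\Phi_{ij}|\le\pi_i\pi_j$,
$$\mathbb E\sum_{i\ne j}\Phi_{ij}\big(u(\zeta_i^{(1)})u(\zeta_j^{(1)})-(\mathbb E_\beta u)^2\big)\to0.\tag{23}$$

Let $0\le h(y)\le y$ and $G=\sum_ih(\pi_i)T_i$. For bounded $T$, (22) and (23) give
$$\begin{aligned}\mathbb EG&=\mathbb E_\beta(T)\,\mathbb E\sum_ih(\pi_i)+o(1),\\ \mathbb V(G)&=\mathbb V_\beta(T)\,\mathbb E\sum_ih(\pi_i)^2+(\mathbb E_\beta T)^2\,\mathbb V\Big(\sum_ih(\pi_i)\Big)+o(1).\end{aligned}\tag{24}$$
By truncation and the uniform bound (20), these formulas extend to $T=Y$ and $T=Y'$.

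*Step 2: moments of the weights.* Let $P_k=\mathbb E\sum_i\pi_i^k$ and $Q=\sum_i\pi_i^2$. Let $\Phi_1$ be $\pi_1^k$ with $k\le3$, or $\pi_1Q$. Define $\Psi_d(v)$ as $N\mathbb E\Phi_1$, computed with $W_1$ replaced by $vL_1$. This function is holomorphic on the right half-plane, and
$$|\Psi_d(v)|\le4N\,\mathbb Ea(|v|L_1/S')\le C(1\vee|v|).$$
By (22), it satisfies (21) with $s=\beta$. Direct differentiation gives
$$v\partial_v\pi_1^k=k(\pi_1^k-\pi_1^{k+1}),\qquad v\partial_v(\pi_1Q)=\pi_1Q-3\pi_1^2Q+2\pi_1^3.$$
Lemma 4 then yields
$$P_{k+1}=(1-\beta/k)P_k+o(1),\qquad3\,\mathbb EQ^2=(1-\beta)P_2+2P_3+o(1).$$
Since $P_1=1$, we obtain
$$P_2\to1-\beta,\qquad P_3\to(1-\beta)c_3,\qquad P_4\to(1-\beta)c_4,\qquad\mathbb V(Q)\to\beta(1-\beta)/3.$$
It remains to substitute these limits in (24), with $h(y)=y$ and with $h(y)=\alpha y+(1-\alpha)y^2$. ∎

### C.3 Proof of (iii) and (ii)

*Step 1: the scale $b$, and proof of (iii).* As in Appendix B.1, $b/N=1-\mathbb E(WA)\le1$. Let $\lambda<\kappa$. For $s\in[0,1]$, convexity gives $\Lambda(s)\ge(s-1)\Lambda'(1)\ge(s-1)\kappa$. So $\kappa+\Lambda(s)-s\lambda$ is positive for $s\in(0,1]$, and it equals $\kappa>0$ at $s=0$. Lemma 3 shows that $N\,\mathbb Ea(We^{-\lambda d})\to\infty$, so $b>e^{\lambda d}$ for large $d$. Thus $d^{-1}\log b\to\kappa$.

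For $1\le k\le4$, the minimizer of $\Lambda(s)-s\kappa$ on $[0,k]$ is $\beta\wedge k$. Lemma 3 now gives $d^{-1}\log\rho_k\to\mathcal E(\beta\wedge k)$. If $\kappa<\Lambda'(k)$, this limit is smaller than $\mathcal E(k)$, which is the exponent of $N^{1-k}\mathbb EW^k$.

If $\kappa>\Lambda'(k)$, then $A\to0$ in probability under the tilts by $W$ and by $W^k$. Hence $b/N\to1$, and $\rho_k=Nb^{-k}\,\mathbb E(W^k(1-A)^k)\sim N^{1-k}\mathbb EW^k$. This proves (iii).

*Step 2: expectations over one sample.* For $1\le k\le4$, let $s=\beta\wedge k$ and
$$\Psi_d(v)=\frac{\mathbb E[a(vL/b)^k]}{\mathbb EA^k}.$$
The growth condition of Lemma 4 follows from (19). We have $A^k\le(W/b)^s$, and $\mathbb EA^k=b^{-s}e^{d\Lambda(s)+o(d)}$ by Lemma 3. Exchangeability of the coordinates and (18) therefore bound the left side of (21) by $\eta+4e^{o(d)-d\eta^2/2}$, for every $\eta>0$. Since $ya'(y)=a(y)(1-a(y))$, Lemma 4 gives
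$$\frac{N\,\mathbb E(A^kT)}{\rho_k}\to\mathbb E_{\beta\wedge k}T,\qquad\frac{\rho_{k+1}}{\rho_k}\to(1-\beta/k)_+.\tag{25}$$
As $\rho_1=1$ and $\beta\ge1$, we get $\rho=\rho_2\to0$, $\rho_3/\rho\to c_3$ and $\rho_4/\rho\to c_4$.

We also need
$$\rho^3=o(\rho_4).\tag{26}$$
For $\beta<2$, this follows from $c_4>0$. For $\beta\ge2$, we have $\mathcal E(1)=0>\mathcal E(2)$, and it suffices to show that $\mathcal E(\beta)>3\mathcal E(2)$. This is clear for $\beta=2$. For $\beta\in(2,4]$, strict convexity gives $\mathcal E(\beta)>(\beta-1)\mathcal E(2)\ge3\mathcal E(2)$.

*Step 3: application of Theorem 1.* Let $T\in\{Y,Y'\}$ and $k\in\{1,2\}$. The sum $G_k=\sum_i\pi_i^kT_i$ is the ratio $R_N$ for $\mu=k$ and $X=N^{1-k}W^kT$. For this ratio, $U=NA^kT$; let $m_k=\mathbb EU$. By (20), $\|G_k\|_4$ is bounded. Hölder's inequality and Theorem 1(iv) then give
$$\tau_1\le\tau_2\le Ce^{-1/(32\rho)}=O(\rho^2).$$

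For $k=1$, (25) gives $m_1\to\mathbb E_1T$, $\mathbb E(|U|A)=O(\rho)$ and $\mathbb V(U)/N=O(\rho)$. Theorem 1 yields
$$\mathbb EG_1\to\mathbb E_1T,\qquad\Big\|G_1-m_1-\sum_iA_i(T_i-m_1)\Big\|_2=O(\rho).\tag{27}$$

For $k=2$, (25) gives $m_2/\rho\to\mathbb E_{\beta\wedge2}T$, $\mathbb E(|U|A)=O(\rho)$ and $\mathbb V(U)/N=O(\rho_4)$. Theorem 1, (9) and (26) yield
$$\mathbb EG_2=m_2+O(\rho^2),\qquad\Big\|G_2-\sum_iA_i^2T_i\Big\|_2=O\big(\sqrt{\rho\rho_4}+\rho^{3/2}\big)=o(\sqrt{\rho_4}).\tag{28}$$
This proves all the statements about means in (ii).

By (27), $\mathbb V(g_N^{\rm REP})=N\,\mathbb E[A^2(Y-m_1)^2]+o(\rho)$, and (25) gives the stated limit.

Now take $T=Y'$, and note that $m_2^2/N=O(\rho^3)=o(\rho_4)$. For $\alpha=0$, (28) gives $\mathbb V(g_N^{\rm DREP})=N\,\mathbb E(A^4Y'^2)+o(\rho_4)$, and (25) applies again. For $\alpha\in(0,1)$, (27) and (28) give
$$\mathbb V(g_N^{\rm DREP})=N\,\mathbb E\big[\big(\alpha A(Y'-m_1)+(1-\alpha)A^2Y'\big)^2\big]+o(\rho).$$
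Expand the square and apply (25) with $k=2,3,4$. If $\beta<2$, the three tilts all equal $\beta$. If $\beta\ge2$, then $c_3=c_4=0$. In both cases we obtain the stated limit. ∎
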